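\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The probability of strong rank reversal\\ in group decision making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong rank reversal occurs if all decision-makers rank the same alternative first, but their aggregated pairwise comparison matrix does not.
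Let $k \geq 2$ matrices of size $n \geq 3$ be drawn independently, with logarithms uniform on a convex body invariant under relabelling. Suppose that an anonymous ranking method has an almost surely unique winner, which differs from that of the row geometric mean, and from that of its reverse, with probability at least $\delta$ each. We prove that strong rank reversal then has probability at least $c\,\delta^{k+1}$, where $c>0$ depends only on $n$, $k$ and the body. The exponent is optimal. It drops to $k$ under invariance to row multiplication.

For the Eigenvector Method with independent opinions and small log-normal errors, we find the exact leading term of the reversal probability. For many equally good alternatives and independent, identically distributed errors with a density and all moments, we find a phase transition: given unanimity, the reversal probability tends to zero on one side of an explicit threshold and to one on the other. The latter can happen at arbitrarily low inconsistency.

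\medskip\noindent\textbf{\emph{JEL} classification number:} C44, D71

\noindent\textbf{\emph{MSC} classes:} 90B50, 91B08, 91B14
\end{abstract}

\section{Introduction}

The Eigenvector Method can reject the unanimous choice of a group \citep{PM}. \citet{C17} has traced this failure of group-coherence for choice to right-left asymmetry, and has left the analysis of other methods open. The row geometric mean is free of the problem \citep{BG}, and it gives the only anonymous and responsive ranking that preserves every unanimous pairwise preference \citep{C18}.

These results do not say how often an axiom fails. A method could be quite different from the geometric mean and still overturn unanimous choices so rarely that nobody would notice. Right-left asymmetry has been explored by simulation \citep{C24} and by constructions \citep{FJ}, but \citet[Section~4]{BC} point out that the likelihood of group incoherence has not been studied even for the Eigenvector Method.

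The paper makes three contributions.
\begin{enumerate}
\item[(1)] We determine the optimal trade-off between departing from the geometric mean and respecting unanimity (Theorem~\ref{T1} and Proposition~\ref{Psharp}). Fix $n \geq 3$ alternatives, $k \geq 2$ independent decision-makers, and the uniform distribution on a convex body of logarithmic matrices that is invariant under relabelling. Among anonymous methods with almost surely unique winners, at distance at least $\delta$ from the geometric mean and from its reverse, the least reversal probability has order $\delta^{k+1}$ as $\delta \to 0$. Under invariance to row multiplication and for $n \geq 4$, it has order $\delta^k$. No continuity or monotonicity is assumed.
\item[(2)] For $n \geq 4$, independent opinions and small log-normal errors, we compute the leading term of the reversal probability of the Eigenvector Method (Theorem~\ref{T2}). If opinions on all alternatives have the same distribution, it is an explicit multiple of the $k$th power of the probability that the right and inverse left eigenvectors select different winners.
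\item[(3)] For a growing number of equally good alternatives, with independent and identically distributed errors having a density and all moments, we locate the threshold beyond which a unanimous winner is overturned with probability tending to one, and we find how far it falls (Theorem~\ref{T3}).
\end{enumerate}

The first question is modelled on the quantitative versions of Arrow's theorem \citep{Kalai,Keller,Mossel}. Separating the winning regions by hyperplanes and averaging over relabellings, as in Lemma~\ref{Lqual}, comes from the characterizations of scoring rules by \citet{Y74,Y75}.

\section{Pairwise comparison matrices and their winners}

\begin{definition}
\emph{Pairwise comparison matrix}: A positive $n \times n$ matrix $\mathbf{A} = [a_{ij}]$ with $a_{ij}a_{ji} = 1$ for all $i,j$.
\end{definition}

We identify $\mathbf{A}$ with $x = [\log a_{ij}]$, a point of the Euclidean space $V$ of skew-symmetric matrices, whose dimension is $m = n(n-1)/2$. Lebesgue measure is denoted by $|\cdot|$, and $s_+ = \max\{s,0\}$. Let
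\[
r_i(x) = \frac{1}{n}\sum_{j=1}^n x_{ij}, \qquad e_{ij}(x) = x_{ij} - r_i(x) + r_j(x).
\]
Then $x$ is the sum of the \emph{consistent} matrix $[r_i - r_j]$ and the \emph{residual} $e$, whose row sums vanish. The two parts range over complementary orthogonal subspaces.

\begin{definition}
\emph{Ranking method}: A Borel measurable map $g$ that assigns a weak order of the alternatives to each $x \in V$. An alternative ranked strictly above all others is the \emph{winner}.
\end{definition}

\begin{definition}
\emph{Weighting method}: A Borel measurable map that assigns a positive vector $w(x)$, determined up to scale, to each $x \in V$. It ranks the alternatives by their weights.
\end{definition}

The \emph{row geometric mean} is given by $w_i = \exp r_i$.

\begin{definition}
\emph{Eigenvector Method} ($EM$) \citep{Saaty}: The weights satisfy $\mathbf{A}w = \lambda w$, where $\lambda$ is the Perron eigenvalue of $\mathbf{A}$.
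\end{definition}

It is known that $\lambda \geq n$, and $CI = (\lambda - n)/(n-1)$ is Saaty's inconsistency index. The \emph{inverse left eigenvector} has the coordinates $1/w_i^{EM}(-x)$. It may rank the alternatives differently from $w^{EM}(x)$, which is called right-left asymmetry \citep{JBW}.

\section{Properties of ranking methods and their violation}

A permutation $\pi$ of the alternatives acts on $V$ by $(\pi x)_{\pi(i)\pi(j)} = x_{ij}$.

\begin{axiom}
\emph{Anonymity} ($ANO$): For all $x$ and $\pi$, alternative $i$ is ranked weakly above $j$ at $x$ if and only if $\pi(i)$ is ranked weakly above $\pi(j)$ at $\pi x$.
\end{axiom}

\begin{axiom}
\emph{Decisiveness} ($DEC$): Almost every $x \in V$ has a winner.
\end{axiom}

\begin{axiom}
\emph{Invariance to row multiplication} ($IRM$) \citep{C17}: If row $i$ of $\mathbf{A}$ is multiplied and column $i$ is divided by $\alpha > 0$, then $w_i/w_j$ is multiplied by $\alpha$ for every $j \neq i$.
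\end{axiom}

Row multiplications can add any consistent matrix to $x$. Hence a weighting method satisfies $IRM$ exactly if, for some functions $\tau_i$ of the residual,
\begin{equation}\label{irm}
\log (w_i/w_j) = r_i - r_j + \tau_i(e) - \tau_j(e), \qquad \textstyle\sum_i \tau_i = 0.
\end{equation}
By Fubini's theorem, $IRM$ implies $DEC$. The Eigenvector Method satisfies $ANO$ and $IRM$ \citep{C17}.

Matrices $x^1,\dots,x^k$ are aggregated by the entrywise geometric mean \citep{AS}, which is $\bar{x} = (x^1 + \dots + x^k)/k$ in logarithms.

\begin{definition}
\emph{Strong rank reversal}: The matrices $x^1,\dots,x^k$ have a common winner, which is not the winner of $\bar{x}$.
\end{definition}

Each strong rank reversal is a violation of group-coherence for choice.

\begin{definition}
\emph{Domain}: A compact convex set $K \subset V$ with nonempty interior such that $\pi K = K$ for all permutations $\pi$.
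\end{definition}

Averaging over permutations shows that $0$ is an interior point of $K$. The main example is the set of matrices with $1/9 \leq a_{ij} \leq 9$ whose index $CI$ does not exceed a given positive threshold. It is convex because $\log\lambda$ is a convex function of $x$ \citep{Kingman}.

\begin{definition}
\emph{Reversal probability and distance}: Let $x^1,\dots,x^k$ be independent and uniform on $K$. The probability of strong rank reversal under $g$ is $\varepsilon(g)$. Let $\delta^+(g)$ be the probability that the alternative maximizing $r_i(x^1)$ is not the winner of $x^1$, and define $\delta^-(g)$ in the same way with the minimizing alternative. The \emph{distance} of $g$ is $\delta(g) = \min\{\delta^+(g),\delta^-(g)\}$.
\end{definition}

The minimum is needed because the reversed geometric mean ranking also respects unanimity.

\section{Analysis of anonymous ranking methods}

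Fix $n \geq 3$, $k \geq 2$ and a domain $K$. The positive constants $c$ and $C$ may change from line to line, but they never depend on the method. Let $W_i$ be the set of points of $K$ where $i$ is the winner, and let $G_i$ be the set of interior points of $K$ where $r_i > r_j$ for all $j \neq i$. For measurable $X \subset V$, put
\[
v(X) = \left|\left\{(x^1,\dots,x^k) \in X^k : \bar{x} \notin X\right\}\right|.
\]
Under $ANO$ and $DEC$, we have $|W_i| = |K|/n$ and $v(W_i) = \varepsilon|K|^k/n$.

The first lemma is akin to the results on near equality in the Brunn--Minkowski inequality \citep{Christ}. We give a direct proof.

\begin{lemma}\label{Lcomp}
Let $X_1,X_2,\ldots \subset K$ have the same volume $a > 0$, and let $v(X_s) \to 0$. Then $|X_s \sd Y| \to 0$ along a subsequence, for some open convex set $Y$.
\end{lemma}

\begin{proof}
We first find a ball that is almost contained in $X_s$. Let $\mu_s$ be the uniform distribution on $X_s$. The mean of $N$ independent points with this law has density at most $N^m/a$. If $q_j$ is the probability that the mean of $k^j$ such points lies outside $X_s$, then
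\[
q_0 = 0, \qquad q_{j+1} \leq kq_j + (k^{jm}/a)^k v(X_s).
\]
So $q_j \to 0$ for each fixed $j$ as $s \to \infty$.

If $\gamma > 0$ is small, then $\{x \in K : \cos(\langle \xi,x\rangle - \phi) > 1-\gamma\}$ has volume at most $a/2$ for all $\|\xi\| \geq 1$ and $\phi \in \R$. Therefore the Fourier transform satisfies $|\hat{\mu}_s(\xi)| \leq 1-\gamma/2$ for $\|\xi\| \geq 1$. Apply Fourier inversion to the density of the sum of $N \geq 2$ points. The frequencies with $\|\xi\| < 1$ give a $C$-Lipschitz function. By Plancherel's theorem, the others contribute at most $C(1-\gamma/2)^{N-2}$ in absolute value, with $C$ independent of $s$ and $N$. Fix $N = k^j$ so large that this is at most $N^{-m}/(4|K|)$. The density is supported in $NK$, so its maximum is at least $N^{-m}/|K|$. Hence it is at least $N^{-m}/(4|K|)$ on a ball whose radius does not depend on $s$. Since $q_j \to 0$, along a subsequence there is a fixed ball $B_0 \subset K$ with $|B_0 \setminus X_s| \to 0$.

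Pass to a further subsequence such that $1_{X_s} \to p$ weakly in $L^2(K)$, where $0 \leq p \leq 1$. Let $S$ be the closed support of the measure $p(x)\,dx$, and let $Y$ be the union of all open balls in $K$ on which $p = 1$ almost everywhere. Then $\emptyset \neq Y \subset S$. We claim that
\begin{equation}\label{claim}
x \in S,\ z \in Y \quad\Longrightarrow\quad z' = \frac{x + (k-1)z}{k} \in Y.
\end{equation}
Take a ball $B \subset Y$ centred at $z$, so that $|B \setminus X_s| \to 0$. The density $h$ of the sum of $k-1$ independent uniform points of $B$ is bounded, and it is positive near $(k-1)z$. Furthermore,
\[
\iint_{K^2} 1_{X_s}(x')\big(1 - 1_{X_s}(w)\big)h(kw - x')\,dx'\,dw \leq C\big(v(X_s) + |B \setminus X_s|\big) \to 0.
\]
The product of the first two factors converges weakly in $L^2(K^2)$ to $p(x')(1-p(w))$, which thus vanishes almost everywhere near $(x,z')$. Every neighbourhood of $x$ carries a positive integral of $p$, and $z'$ is interior to $K$, so \eqref{claim} follows.

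Iterating \eqref{claim} with $x$ fixed gives points of $Y$ converging to $x$. Hence $S$ is the closure of $Y$. By \eqref{claim}, the closed set $S$ contains a point strictly between any two of its points, so it is convex. If $w$ is interior to $S$, choose $z \in Y$ so close to $w$ that $kw - (k-1)z \in S$. Then $w \in Y$ by \eqref{claim}. Thus $Y$ is the interior of $S$, and $p = 1_Y$ almost everywhere. Weak convergence now yields $|X_s \sd Y| \to 0$.
\end{proof}

\begin{lemma}\label{Llin}
If an affine function on $V$ is invariant under the permutations that fix $1$ and $2$, and changes sign under the transposition $(1\,2)$, then it equals $\alpha(r_1 - r_2) + \beta e_{12}$ for some $\alpha,\beta \in \R$.
\end{lemma}

\begin{proof}
The transposition $(1\,2)$ shows that the constant term and the coefficients of $x_{ij}$, $i,j \geq 3$, vanish. The symmetries leave only the combinations of $x_{12}$ and $\sum_{j \geq 3}(x_{1j} - x_{2j})$, and this plane is spanned by $r_1 - r_2$ and $e_{12}$.
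\end{proof}

\begin{lemma}\label{Lqual}
If a sequence of methods satisfies $ANO$, $DEC$ and $\varepsilon \to 0$, then $\delta \to 0$.
\end{lemma}

\begin{proof}
It suffices to prove this along a subsequence. By Lemma~\ref{Lcomp}, we may assume that each $W_i$ converges in measure to an open convex set $Y_i$. These sets are disjoint, cover almost all of $K$, and satisfy $\pi Y_i = Y_{\pi(i)}$. Take an affine function $\ell$ that is positive on $Y_1$ and negative on $Y_2$. Add up the functions $\pm\,\ell \circ \pi$ over the permutations preserving $\{1,2\}$, with the minus sign if $\pi$ exchanges $1$ and $2$. The sum is positive on $Y_1$. By Lemma~\ref{Llin} and relabelling, there are $\alpha,\beta$ such that
\[
\alpha(r_i - r_j) + \beta e_{ij} > 0 \quad\text{on } Y_i \text{ for all } j \neq i.
\]
Consider the matrix with $x_{12} = x_{23} = \dots = x_{n1} = s$ for a small $s > 0$, and with zeros for all other pairs. Here $r = 0$ and $e = x$. If $\beta \neq 0$, every $i$ has a neighbour $j$ on the cycle with $\beta e_{ij} < 0$. Then an open subset of $K$ misses all the sets $Y_i$, which is impossible. Therefore $\beta = 0$, and $\delta^+ \to 0$ or $\delta^- \to 0$ according to the sign of $\alpha$.
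\end{proof}

The rate of convergence requires two more tools. The first is a version for half-lines of the one-dimensional rearrangement inequality \citep{BLL}.

\begin{lemma}\label{Lconv}
Let $b>0$, let $(b,\infty) \subset F_l \subset [-b,\infty)$ be measurable, and let $t_l = b - |F_l \cap [-b,b]|$ for $1 \leq l \leq k$. Then
\[
(1_{F_1} * \dots * 1_{F_k})(s) \geq \frac{(s - t_1 - \dots - t_k)_+^{k-1}}{(k-1)!} \qquad\text{for all } s \in \R.
\]
\end{lemma}

\begin{proof}
For large $R$, the sets $F_1$ and $s - F_2$ have measures $R - t_1$ and $R + s - t_2$ in $[-R,R]$. So their intersection has measure at least $s - t_1 - t_2$, which is the case $k = 2$. Let $H = 1_{(0,\infty)}$, so that $H^{*j}(s) = s_+^{j-1}/(j-1)!$ for $j \geq 2$. The function $H * 1_{F_l}$ is nonnegative and $1$-Lipschitz, and it equals $s - t_l$ for $s \geq b$. Hence it is at least $H^{*2}(s - t_l)$. It follows that $(H^{*j} * 1_{F_l})(s) \geq H^{*(j+1)}(s - t_l)$, and induction completes the proof.
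\end{proof}

\begin{lemma}\label{Ljensen}
Let $\Omega$ be a bounded open convex set in a Euclidean space. For $t \in L^2(\Omega)$, let $\ell$ be its orthogonal projection onto the affine functions, and let
\[
Jt(y^1,\dots,y^k) = t(\bar{y}) - \frac{1}{k}\sum_{l=1}^k t(y^l).
\]
Then $\|t - \ell\|_{L^2(\Omega)} \leq C\|Jt\|_{L^2(\Omega^k)}$, where $C$ depends only on $\Omega$ and $k$.
\end{lemma}

\begin{proof}
The operator $J$ is bounded. Writing $\Ex$ for the average over $y^2,\dots,y^k \in \Omega$, we have
\[
t = \mathcal{T}t - k\,\Ex Jt, \qquad\text{where } \mathcal{T}t(y^1) = k\,\Ex t(\bar{y}) - (k-1)\Ex t(y^2).
\]
The operator $\mathcal{T}$ has a bounded kernel, so it is compact. The function $\mathcal{T}t$ is continuous, being a constant plus a rescaled convolution of two $L^2$ functions.

If the statement fails, there are unit vectors $t_s$ orthogonal to the affine functions with $Jt_s \to 0$. By compactness, a subsequence converges in norm to some $t$ with $Jt = 0$. Then $t = \mathcal{T}t$ is a continuous solution of Jensen's equation, so it is affine, a contradiction.
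\end{proof}

The key step is that all winning regions are described, with optimal precision, by a single parameter. For $\beta \in \R$, let
\[
L_{ij} = r_i - r_j + \beta e_{ij}.
\]

\begin{proposition}\label{Pkey}
There are $\delta_0, C > 0$ such that every method satisfying $ANO$, $DEC$ and $\delta^+ \leq \delta_0$ admits a number $\beta$ with $|\beta| \leq C\sqrt{\delta^+}$ and
\begin{equation}\label{key}
\int_{W_i} (-L_{ij})_+^{k-1}\,dx \leq C\varepsilon \qquad\text{for all } i \neq j.
\end{equation}
\end{proposition}

\begin{proof}
Put $\eta = \varepsilon^{1/k}$. We take $\delta_0$ as small as the steps below require. By anonymity, it is enough to prove \eqref{key} for $(i,j) = (1,2)$.

\emph{Step 1: distant points.} For every fixed $\zeta > 0$, if $\delta_0$ is small enough, then
\begin{equation}\label{far}
|\{x \in W_i : \dist(x,G_i) \geq \zeta\}| \leq C_\zeta\,\varepsilon.
\end{equation}
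Let $x^1$ be in this set, and let $z$ be its nearest point in the closure of $G_i$. The point $z + (x^1 - z)/k$ has distance at least $\zeta/k$ from $G_i$. Thus $\bar{x} \notin G_i$ whenever $x^2,\dots,x^k \in G_i$ are within $\zeta/k$ of $z$. By the convexity of $G_i$, these tuples have volume at least some $c_\zeta > 0$. Replacing $G_i$ by $W_i$ loses at most $C|W_i \sd G_i| \leq C\delta_0$ of this volume. So the tuples in $W_i^{k-1}$ with $\bar{x} \notin W_i$ have volume at least $c_\zeta/2$. Integration over $x^1$ gives \eqref{far}.

\emph{Step 2: a cylinder across the common face of $G_1$ and $G_2$.} Let $d$ be the consistent matrix with $r(d) = (1/2,-1/2,0,\dots,0)$. Write $x = y + ud$, where $u = r_1(x) - r_2(x)$, and use $(y,u)$ as coordinates. Then $y$ lies in the hyperplane $\{r_1 = r_2\}$, and $e(x) = e(y)$. The set
\[
\Phi = \{y \in \operatorname{int} K : r_1(y) = r_2(y) > r_j(y) \text{ for all } j \geq 3\}
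\]
is nonempty, convex and open in this hyperplane. Denote by $\Phi_s$ its dilation by the factor $s$ about its centroid, and let $\Omega = \Phi_{0.9}$. All these sets are invariant under the permutations preserving $\{1,2\}$. Fix $b > 0$ so small that the compact cylinder $Z = \overline{\Omega} \times [-2kb,2kb]$ lies in $K$, and $\min\{r_1,r_2\} > r_j$ on $Z$ for all $j \geq 3$.

Define $F \subset \Omega \times \R$ as follows. A point with $|u| \leq b$ whose winner is $1$ or $2$ belongs to $F$ exactly if the winner is $1$. Any other point belongs to $F$ exactly if $u > 0$. Let $F'$ be the complement of $F$ in $\Omega \times \R$.

Up to a null set, the points of $Z$ in $F \sd W_1$ or $F' \sd W_2$ have a winner $j \geq 3$, or winner $1$ and $u < -b$, or winner $2$ and $u > b$. Their volume is at most $C\varepsilon$ by \eqref{far}. If $x^1,\dots,x^k \in F$ and $\bar{x} \notin F$, then all $u^l \geq -b$ and $\bar{u} \leq b$, so all these points lie in $Z$. The same holds for $F'$. Consequently,
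\begin{equation}\label{vF}
v(F) + v(F') \leq C\varepsilon.
\end{equation}

\emph{Step 3: the fibres are almost half-lines.} Let $F_y = \{u : (y,u) \in F\}$ and $t(y) = b - |F_y \cap [-b,b]|$. For $y^1,\dots,y^k \in \Omega$, put
\[
\bar{t} = \frac{1}{k}\sum_{l=1}^k t(y^l), \qquad \Delta = |F_{\bar{y}} \sd (\bar{t},\infty)|.
\]
Apply Lemma~\ref{Lconv} to the fibres $F_{y^l}$, and to the reflected fibres $-F'_{y^l}$, whose thresholds are $-t(y^l)$. It shows that the tuples $(u^1,\dots,u^k)$ counted in $v(F)$ and in $v(F')$ have a total measure of at least
\[
c\int_{F_{\bar{y}} \sd (\bar{t},\infty)} |u - \bar{t}|^{k-1}\,du \geq c\,\frac{\Delta}{2}\left(\frac{\Delta}{4}\right)^{k-1}.
\]
By \eqref{vF}, $\int_{\Omega^k}\Delta^k \leq C\varepsilon$. Since $k \geq 2$, we obtain $\|\Delta\|_{L^2(\Omega^k)} \leq C\eta$.

\emph{Step 4: the threshold is almost linear.} As $|t(\bar{y}) - \bar{t}| \leq \Delta$, Lemma~\ref{Ljensen} gives $\|t - \ell\|_2 \leq C\eta$ for the affine projection $\ell$ of $t$. By anonymity, $t$ is invariant under the permutations fixing $1$ and $2$, and changes sign under $(1\,2)$. The projection inherits these symmetries. Apply Lemma~\ref{Llin} to $x \mapsto \ell(y)$. This function is constant along $d$, so $\ell = -\beta e_{12}$ for some $\beta$. In other words, $L_{12} = u - \ell(y)$.

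We have $|t(y)| \leq b$ and $|t(y)| \leq |F_y \sd (0,\infty)|$, and $e_{12}$ is not identically zero on $\Omega$. Hence $\beta^2 \leq C\|t\|_2^2 \leq C\delta^+$. Furthermore,
\[
|F_{\bar{y}} \sd (\ell(\bar{y}),\infty)| \leq \Delta + \frac{1}{k}\sum_{l=1}^k |t(y^l) - \ell(y^l)|.
\]
Average this over $\Omega^k$. The density of $\bar{y}$ is bounded away from zero on $\Phi_{0.6}$, and $F$ differs from $W_1$ in $Z$ by a volume of at most $C\varepsilon \leq C\eta$. Therefore, with $Z' = \Phi_{0.6} \times [-b,b]$, the set
\[
N = Z' \cap \big(W_1 \sd \{L_{12} > 0\}\big)
\]
satisfies $|N| \leq C\eta$.

\emph{Step 5: extension to the whole domain.} There is a fixed $\zeta > 0$ such that, if $|\beta| \leq \zeta$, then $|\beta e_{12}| \leq b/2$ on $K$, and every $x \in K$ with $\dist(x,G_1) < \zeta$ and $L_{12}(x) < 0$ lies in $\Phi_{1.1} \times (-b/2,b/2)$. Indeed, as $\zeta \to 0$, all limit points of such matrices lie in the closure of $G_1$ and have $u = 0$, so they lie in $\overline{\Phi} \subset \Phi_{1.1}$. Points at distance at least $\zeta$ from $G_1$ contribute at most $C\varepsilon$ to \eqref{key}, by \eqref{far}.

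Take $x^1 \in W_1$ with $\dist(x^1,G_1) < \zeta$ and $L_{12}(x^1) = -s < 0$. Then $s \leq b$. The set
\[
B = \{(y,u) : y \in \Phi_{0.1},\ 0 < L_{12} < s/k\}
\]
lies in $Z'$ and has volume $cs$. Draw $x^2,\dots,x^k$ independently and uniformly from $B$. Then $L_{12}(\bar{x}) < 0$, and $\bar{x} \in Z'$ because $\bar{y} \in \Phi_{0.1+1/k}$. The probability that one of $x^2,\dots,x^k,\bar{x}$ belongs to $N$ is at most $(k - 1 + k^m)|N|/|B|$. This is at most $1/2$ if $s \geq \Lambda\eta$ for a suitable constant $\Lambda$. If none of them belongs to $N$, then $x^2,\dots,x^k \in W_1$ and $\bar{x} \notin W_1$.

Thus, for $s \geq \Lambda\eta$, the tuples that complete $x^1$ to a strong rank reversal have volume at least $cs^{k-1}$. Integration shows that these points $x^1$ contribute at most $C\varepsilon$ to \eqref{key}. The remaining points lie in the slab $|L_{12}| < \Lambda\eta$, so they contribute at most $C\eta \cdot \eta^{k-1} = C\varepsilon$.
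\end{proof}

\begin{theorem}\label{T1}
For every $n \geq 3$, $k \geq 2$ and domain $K$, there is a constant $c > 0$ such that:
\begin{enumerate}
\item[(a)] $\varepsilon \geq c\,\delta^{k+1}$ for every ranking method satisfying $ANO$ and $DEC$;
\item[(b)] $\varepsilon \geq c\,\delta^{k}$ for every weighting method satisfying $ANO$ and $IRM$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\delta \leq 1$, we may assume that $\varepsilon$ is small. Then $\delta$ is small by Lemma~\ref{Lqual}.

(a) Replacing $g(x)$ by $g(-x)$ and $K$ by $-K$ if necessary, we may assume $\delta = \delta^+$. Take $\beta$ from Proposition~\ref{Pkey}, and let $\eta = \varepsilon^{1/k}$. Treating the slab $|L_{ij}| \leq \eta$ separately, we get from \eqref{key} that
\begin{equation}\label{wrong}
|W_i \cap \{L_{ij} < 0\}| \leq C\eta.
\end{equation}
If $r_i < r_j$ at a point of $K$, then $L_{ij} < 0$ or $|r_i - r_j| \leq C|\beta|$. Hence
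\begin{equation}\label{delta}
\delta \leq C(\eta + |\beta|).
\end{equation}

It remains to bound $\beta$, which we may assume to be nonzero. For a small fixed $s > 0$, choose an interior point of $K$ with $r_1 = r_2 = r_3 > r_j$ for all $j \geq 4$, and $e_{12} = e_{23} = e_{31} = -s\operatorname{sgn}\beta$. In a fixed neighbourhood of it, $\beta e_{12}$, $\beta e_{23}$ and $\beta e_{31}$ are at most $-s|\beta|/2$, and $r_1 - r_j \geq c$ for $j \geq 4$. The part of this neighbourhood where $r_1,r_2,r_3$ differ by at most $s|\beta|/4$ has volume at least $c\beta^2$. There, each of
\[
L_{12},\quad L_{23},\quad L_{31},\quad L_{j1}\ \ (j \geq 4)
\]
is at most $-s|\beta|/4$, because $\beta$ is small. Whichever alternative wins, the point contributes to one of the integrals \eqref{key}. Therefore $\beta^2|\beta|^{k-1} \leq C\varepsilon$, and \eqref{delta} gives $\delta \leq C\varepsilon^{1/(k+1)}$.

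(b) Use \eqref{irm}. Fix a ball $P$ of consistent matrices and a ball $B$ of residuals, both centred at $0$, with $P + B \subset K$. Given $e \in B$, let $j$ minimize $\tau_j(e)$. Then $j$ does not win where it minimizes $r$, which is a fraction $1/n$ of $P$. Hence $\delta^- \geq c$, so $\delta = \delta^+$, and \eqref{wrong} and \eqref{delta} apply.

Fix a small $\zeta > 0$. If $\|\tau(e)\| \geq \zeta$, then the same $j$ never wins on a ball of radius $c\zeta$ about $0$ in $P$, although it maximizes $r$ on a fraction $1/n$ of this ball. Since $\delta$ is small, $\|\tau(e)\| < \zeta$ on at least half of $B$.

For such $e$, consider a small fixed box in $P$ around a point with $r_1 = r_2 > r_h$ for all $h \geq 3$. If $\zeta$ is small enough, the winner in this box is $1$ or $2$ according to the sign of $r_1 - r_2 + \tau_1 - \tau_2$. The part of the box where this sign differs from that of $L_{12} = -L_{21}$ has measure at least $c|\tau_1 - \tau_2 - \beta e_{12}|$. The same holds for the pairs $(2,3)$ and $(3,1)$. The differences of $\tau$ cancel around the cycle, so the three measures add up to at least
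\[
c\,|\beta|\,|e_{12} + e_{23} + e_{31}|.
\]
The last factor is the absolute value of a nonzero linear function of $e$, so its integral over any half of $B$ is at least $c$. Now \eqref{wrong} implies $|\beta| \leq C\eta$, and \eqref{delta} gives $\delta \leq C\varepsilon^{1/k}$.
\end{proof}

The bounds extend immediately, with another constant and the same $\delta$, to dependent decision-makers whose joint density is bounded away from zero on $K^k$.

\begin{proposition}\label{Psharp}
For every $k \geq 2$ and every domain, the exponent in Theorem~\ref{T1}(a) is optimal if $n \geq 3$, and the exponent in Theorem~\ref{T1}(b) is optimal if $n \geq 4$.
\end{proposition}

\begin{proof}
Let $\beta > 0$ be small. Rank the alternatives by the relation $L_{ij} > 0$ if it is a strict linear order, and by $r$ otherwise. This method satisfies $ANO$ and $DEC$. Whenever $i$ is ranked above $j$ at a point of $K$, we have $r_i - r_j \geq -C\beta$. So $\delta = \delta^+ \leq C\beta$. Near an interior point with $r_1 = r_2 > r_3 > \dots > r_n$ and $e_{12} > 0$, alternative $1$ wins on the set $-\beta e_{12} < r_1 - r_2 < 0$. So $\delta \geq c\beta$.

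Suppose that $i$ wins at $x^1,\dots,x^k$ and $j \neq i$ wins at $\bar{x}$. The $k$ numbers $(r_i - r_j)(x^l)$ are at least $-C\beta$ and their mean is at most $C\beta$, hence all of them are $O(\beta)$. Since $L_{ij}$ is linear, the relation cannot be a linear order at all of $x^1,\dots,x^k,\bar{x}$. Almost surely, it has a cycle of length three at one of them, and the values of $r$ on this cycle differ by $O(\beta)$. One pair on the cycle is not $\{i,j\}$. Thus $k+1$ linearly independent linear functions on $V^k$, taken from a finite list, are $O(\beta)$. This proves $\varepsilon \leq C\beta^{k+1}$.

For $n \geq 4$, let $\log w_i = r_i + \beta\sum_j e_{ij}^2$, which satisfies $ANO$ and $IRM$. As before, $\delta \leq C\beta$, and a reversal forces the $k$ individual differences $r_i - r_j$ to be $O(\beta)$. So $\varepsilon \leq C\beta^k$. Looking near a point with $r_1 = r_2 > r_j$ for all $j \geq 3$, whose residual is a nonzero cycle on $\{1,3,4\}$, gives $\delta \geq c\beta$.
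\end{proof}

\section{Analysis of the Eigenvector Method}

We now compute reversal probabilities in two models of judgement errors. In the first, $n \geq 4$ is fixed and the errors are small. Let
\[
Q_i(x) = \frac{1}{2n}\sum_{j=1}^n e_{ij}(x)^2, \qquad \theta = \frac{\sqrt{n-2}}{n^{3/2}},
\]
and let $\psi(x)$ be the vector $\log w^{EM}(x)$, normalized to have zero sum. The agreement of $\psi$ and $r$ to first order is known; see, for example, \citet{GR}. Strong rank reversal depends on the next term.

\begin{lemma}\label{Lexp}
We have $\|\psi(x) - r(x)\| \leq C\|x\|^2$ on $V$, and
\[
\psi_i - \psi_j = r_i - r_j + Q_i - Q_j + O(\|x\|^3) \qquad\text{as } x \to 0.
\]
If the entries of $x$ above the diagonal are independent and standard normal, then, for $i \neq j$, $Q_i - Q_j$ has the law of $\theta\langle z,z'\rangle$, where $z,z'$ are independent standard normal vectors in $\R^{n-3}$.
\end{lemma}

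\begin{proof}
By $IRM$, it suffices to prove the expansion for $x = e$. Normalize $\sum_j w_j = n$. The Perron vector is analytic, so $w - \one = O(\|e\|)$, where $\one$ is the vector of ones. Since the row sums of $e$ vanish,
\[
\lambda w_i = n + \sum_j e_{ij}(w_j - 1) + \frac{1}{2}\sum_j e_{ij}^2 + O(\|e\|^3).
\]
This shows that $w - \one = O(\|e\|^2)$, so the first sum is $O(\|e\|^3)$, and the expansion follows. For large $x$, the bound $w_i/w_j \leq \max_h a_{ih}/a_{jh}$ gives $\|\psi(x)\| \leq C\|x\|$. Together they prove the first assertion.

In the normal case, $\Var e_{ij} = 1 - 2/n$ and $\Cov(e_{ij},e_{ih}) = -1/n$ for distinct $i,j,h$, while the residuals of disjoint pairs are uncorrelated. We have $2n(Q_1 - Q_2) = \langle f^-,f^+\rangle$ with $f^\pm = (e_{1j} \pm e_{2j})_{j \geq 3}$. These vectors are uncorrelated, hence independent, and $f^+$ lies in the $(n-3)$-dimensional subspace of vectors with zero sum. On this subspace, the covariance of $f^+$ is $2(n-2)/n$ times the identity, and the covariance of the projection of $f^-$ is twice the identity.
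\end{proof}

For independent standard normal $z,z' \in \R^\nu$, conditioning on $z$ gives
\[
M(\nu,q) := \Ex|\langle z,z'\rangle|^q = \frac{2^q\,\Gamma\left(\frac{\nu+q}{2}\right)\Gamma\left(\frac{q+1}{2}\right)}{\sqrt{\pi}\,\Gamma\left(\frac{\nu}{2}\right)}.
\]

\begin{definition}
\emph{Small error model}: For $i<j$, decision-maker $l$ reports $x^l_{ij} = u^l_i - u^l_j + \sigma\xi^l_{ij}$. All these variables are independent, the errors $\xi^l_{ij}$ are standard normal, and the opinion $u^l_i$ has a bounded density $p_i$ with distribution function $P_i$.
\end{definition}

The density of a tie between $i$ and $j$ at the top of an opinion vector is
\[
\kappa_{ij} = \int_\R p_i(s)p_j(s)\prod_{h \neq i,j}P_h(s)\,ds.
\]
Define $\bar{\kappa}_{ij}$ in the same way from the densities of the mean opinions $\bar{u}_i$.

Let $\Pi_{SR}$ be the probability of strong rank reversal under $EM$. Let $\Pi_{RL}$ be the probability that the right and inverse left eigenvectors of $x^1$ have different winners. \citet{BC} phrase group coherence as the agreement of two routes of aggregation. So we also consider the probability $\Pi_{AG}$ that the geometric mean of the individual eigenvectors and the eigenvector of $\bar{x}$ have different winners.

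\begin{theorem}\label{T2}
Let $n \geq 4$, $k \geq 2$ and $\nu = (k-1)(n-3)$. In the small error model, as $\sigma \to 0$,
\[
\frac{\Pi_{SR}}{\sigma^{2k}} \to \frac{\theta^k M(\nu,k)}{k!}\sum_{i<j}\kappa_{ij}^k,
\]
\[
\frac{\Pi_{RL}}{\sigma^2} \to 2\theta M(n-3,1)\sum_{i<j}\kappa_{ij}, \qquad
\frac{\Pi_{AG}}{\sigma^2} \to \frac{\theta M(\nu,1)}{k}\sum_{i<j}\bar{\kappa}_{ij}.
\]
\end{theorem}

\begin{proof}
Condition on the errors. By $IRM$, decision-maker $l$ ranks by the vector $s^l = u^l + \gamma^l$, where $\gamma^l = \psi(\sigma\xi^l)$. The group ranks by $\bar{s} - D/k$, where
\[
D = \sum_{l=1}^k \psi(\sigma\xi^l) - k\psi(\sigma\bar{\xi}).
\]
The linear terms cancel. By Lemma~\ref{Lexp}, $\|D\| \leq C\sigma^2\sum_l\|\xi^l\|^2$, and
\[
\frac{D_i - D_j}{\sigma^2} \to Y_{ij} := \sum_{l=1}^k (Q_i - Q_j)(\xi^l) - k(Q_i - Q_j)(\bar{\xi}).
\]
Make an orthogonal change of variables among the $k$ decision-makers, with $\sqrt{k}\,\bar{\xi}$ as one of the new variables. It shows that $Y_{ij}$ is a sum of $k-1$ independent copies of $(Q_i - Q_j)(\xi^1)$. So $Y_{ij}$ has the law of $\theta\langle z,z'\rangle$ in dimension $\nu$.

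Let $R_{ij}$ be the event that $i$ wins for everybody and the group ranks $j$ above $i$. It means that $s^l_i > s^l_h$ for all $l$ and $h \neq i,j$, and that the margins $t_l = s^l_i - s^l_j$ satisfy
\[
t_1,\dots,t_k > 0, \qquad t_1 + \dots + t_k < D_i - D_j.
\]
This simplex has volume $(D_i - D_j)_+^k/k!$. Restricted to the event that $s^l_i > s^l_h$ for all $h \neq i,j$, the law of $t_l$ has the density
\[
t \mapsto \int_\R p_i(s - \gamma^l_i)\,p_j(s - t - \gamma^l_j)\prod_{h \neq i,j}P_h(s - \gamma^l_h)\,ds.
\]
It is uniformly bounded, and it tends to $\kappa_{ij}$ as $(t,\gamma^l) \to 0$, because translation is continuous in $L^2$. The decision-makers are independent, so dominated convergence over the errors yields
\[
\sigma^{-2k}\Pr(R_{ij}) \to \frac{\kappa_{ij}^k}{k!}\,\Ex(Y_{ij})_+^k = \frac{\kappa_{ij}^k\theta^k M(\nu,k)}{2\,k!}.
\]

Up to a null set, strong rank reversal is the union of the events $R_{ij}$, $i \neq j$. Events with different first indices are disjoint. For $j \neq h$, the event $R_{ij} \cap R_{ih}$ requires two margins of each decision-maker to lie in $(0,2\|D\|)$. Its probability is at most $C\,\Ex\|D\|^{2k} = O(\sigma^{4k})$. This proves the first limit.

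The other two follow from the same argument with a single margin. The inverse left eigenvector ranks by $s^1 - D'$, where $D' = \psi(\sigma\xi^1) + \psi(-\sigma\xi^1)$ and $(D'_i - D'_j)/\sigma^2 \to 2(Q_i - Q_j)(\xi^1)$. The two routes of aggregation rank by $\bar{s}$ and by $\bar{s} - D/k$.
\end{proof}

\begin{corollary}\label{Cratio}
If $p_1 = \dots = p_n$ in Theorem~\ref{T2}, then, whatever this density is,
\[
\lim_{\sigma \to 0}\frac{\Pi_{SR}}{\Pi_{RL}^k} = \binom{n}{2}\frac{M(\nu,k)}{k!\,\big[n(n-1)M(n-3,1)\big]^k}.
\]
\end{corollary}

\begin{proof}
The numbers $\kappa_{ij}$ are equal and positive, so they cancel.
\end{proof}

For four alternatives and two decision-makers, the case of the minimal counterexample of \citet{C17}, this reads $\Pi_{SR} \sim (\pi^2/192)\,\Pi_{RL}^2$.

In the second model, the law of the errors is fixed and $n$ grows.

\begin{definition}
\emph{Equal merit model}: The entries above the diagonals of $\mathbf{A}^1,\dots,\mathbf{A}^k$ are independent copies of a positive random variable $a$, which has a density and finite moments of all orders, and has the same law as $1/a$.
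\end{definition}

The aggregated matrix is of the same type, with $a$ replaced by $\tilde{a} = (a_1 \cdots a_k)^{1/k}$, where $a_1,\dots,a_k$ are independent copies of $a$. Define
\[
\rho = \operatorname{Corr}(a_1,\tilde{a}) > 0, \qquad \omega = k\rho.
\]
An event is \emph{negligible} if its probability is $O(n^{-q})$ for every $q$. We write $O^*(n^s)$ for quantities that, for every $\gamma > 0$, are at most $n^{s+\gamma}$ in absolute value outside a negligible event, uniformly in their indices. A sum of $N$ independent centred variables with uniformly bounded moments of each order has $L^q$ norm $O(\sqrt{N})$ for every $q$, so it is $O^*(\sqrt{N})$ by Markov's inequality.

The next lemma follows the usual treatment of random matrices with a positive mean \citep{FK}, but it controls every coordinate.

\begin{lemma}\label{Lrow}
Let $\mathbf{A}$ be a matrix of the equal merit model, and let its Perron vector satisfy $\sum_i w_i = n$. Then
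\[
\lambda w_i = \sum_{j=1}^n a_{ij} + O^*(n^{1/4}), \qquad \lambda = n\,\Ex a + O^*(n^{3/4}).
\]
\end{lemma}

\begin{proof}
Let $E = \mathbf{A} - (\Ex a)\one\one^\top$. The coordinates of $E\one$ and the off-diagonal entries of $E^2$ and $EE^\top$ are sums of independent centred terms, apart from at most two terms. So they are $O^*(n^{1/2})$. The diagonal entries of $E^2$ and $EE^\top$ are $O^*(n)$. Hence the rows of $E^2$ have Euclidean norm $O^*(n)$, and the Frobenius norm of $EE^\top$ gives $\|E\| = O^*(n^{3/4})$ for the operator norm.

We also have $(E^2\one)_i = \sum_{h,j}E_{ih}E_{hj} = O^*(n)$. Indeed, given row $i$, the terms $E_{ih}E_{hj} + E_{ij}E_{jh}$, indexed by the pairs $\{h,j\}$ not containing $i$, are independent and centred, and only $O(n)$ other terms remain.

Let $\mu$ be the mean of the coordinates of $Ew$. The eigenvalue equation gives
\[
\lambda = n\,\Ex a + \mu, \qquad \lambda(w - \one) = Ew - \mu\one.
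\]
Since $\lambda \geq n$, we get $\|w - \one\| \leq \|E\|\,\|w\|/n$. Therefore $\|w\| = O^*(n^{1/2})$, $\|w - \one\| = O^*(n^{1/4})$ and $\mu = O^*(n^{3/4})$. Finally,
\[
\lambda w - \mathbf{A}\one = E(w - \one) = \lambda^{-1}\left(E^2\one + E^2(w - \one) - \mu E\one\right),
\]
and each coordinate on the right is $O^*(n^{1/4})$.
\end{proof}

\begin{theorem}\label{T3}
Consider the Eigenvector Method in the equal merit model, with $k \geq 2$ and the law of $a$ fixed. Condition on the event that all decision-makers have the same winner, and let $R$ be the position of this alternative in the ranking of the aggregated matrix. As $n \to \infty$:
\begin{enumerate}
\item[(a)] if $\omega > 1$, then $R = 1$ with probability tending to one;
\item[(b)] if $\omega < 1$, then $\log R/\log n \to 1 - \omega^2$ in probability. In particular, the conditional probability of strong rank reversal tends to one.
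\end{enumerate}
\end{theorem}

\begin{proof}
By symmetry, we may condition on the event $U$ that alternative $1$ wins for everybody. Its probability is exactly $n^{-k}$, so negligible events can be ignored. Let $S^l_i$ and $T_i$ be the sums of row $i$ in $\mathbf{A}^l$ and in the aggregated matrix, standardized to have mean $0$ and variance $1$. By Lemma~\ref{Lrow}, outside a negligible event, $EM$ orders two alternatives by these sums whenever they differ by at least $1$.

Put $b = \sqrt{2\log n}$. We use the following consequence of the moderate deviation theorem of \citet{RS}. Let $X$ be $N^{-1/2}$ times a sum of $N \sim n$ independent copies of a fixed centred variable with variance $s^2 > 0$ and all moments finite. Then, for every fixed $t > 0$,
\begin{equation}\label{md}
\Pr(X > tb) = n^{-t^2/s^2 + o(1)}.
\end{equation}

\emph{Step 1: counting large row sums.} For $0 < t < 1$ and $\zeta > 0$, outside a negligible event,
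\begin{equation}\label{count}
n^{1-t^2-\zeta} \leq \#\{i : T_i > tb\} \leq n^{1-t^2+\zeta}.
\end{equation}
To see this, divide the alternatives into blocks with sizes of order $n^{1-\gamma}$, where $\gamma = (1-t^2)/2$. Deleting the centred terms that belong to comparisons within a block changes each $T_i$ by $O^*(n^{-\gamma/2})$. The remaining sums in one block are independent. By \eqref{md}, the number of them above $t'b$ is binomial with mean $n^{1-\gamma-t'^2+o(1)}$, and the exponent is positive for $t'$ near $t$. Chernoff's bound, applied with $t'$ slightly above and slightly below $t$, proves \eqref{count}.

The same holds for the sums $S^l_i$. Let $S = \sum_l S^l_1$, which has variance $k$. It follows that, for every $\gamma > 0$,
\begin{equation}\label{onU}
S \geq k(1-\gamma)b \quad\text{on } U, \text{ outside a negligible event.}
\end{equation}

\emph{Step 2: the aggregated row sum of the unanimous winner.} The variable $Z = T_1 - \rho S$ is uncorrelated with $S$, and has variance $1 - k\rho^2 \leq 1$. Fix $\zeta > 0$. By \eqref{md}, $\Pr(S > k(1+\zeta)b) = o(n^{-k})$. Applying \eqref{md} to $S \pm \zeta Z$ gives
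\[
\Pr\big(S \geq k(1-\gamma)b,\ |Z| > \zeta b\big) \leq n^{-(k(1-\gamma)+\zeta^2)^2/(k+\zeta^2) + o(1)},
\]
which is $o(n^{-k})$ if $\gamma$ is small. Together with \eqref{onU}, this shows that, given $U$, $S/b \to k$ and $Z/b \to 0$ in probability. Hence $T_1/b \to \omega$ in probability, given $U$.

If $\omega < 1$, apply \eqref{count} with $t$ slightly above and slightly below $\omega$. This proves (b).

\emph{Step 3: the competitors when $\omega > 1$.} Choose $\zeta > 0$ with $1 + \zeta < \omega$. For $i \geq 2$, let $T'_i$ be obtained from $T_i$ by deleting the centred term in the first column. Then $T_i - T'_i = O^*(n^{-1/2})$, and the family $(T'_i)_{i \geq 2}$ is independent of $S$. By \eqref{md} and a union bound,
\[
\Pr\Big(S \geq k(1-\gamma)b,\ \max_{i \geq 2}T'_i > (1+\zeta)b\Big) \leq n^{-k(1-\gamma)^2 + 1 - (1+\zeta)^2 + o(1)},
\]
which is $o(n^{-k})$ if $\gamma$ is small. By \eqref{onU} and Step 2, the conditional probability that $T_1 \geq 1 + \max_{i \geq 2}T_i$ tends to one. This proves (a).
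\end{proof}

\begin{corollary}\label{Cphase}
Consider the setting of Theorem~\ref{T3}, including the conditioning on unanimity.
\begin{enumerate}
\item[(a)] If $k = 2$ and $a$ is log-normal, the probability of strong rank reversal tends to zero when the limit of the individual index $CI$ is below $2$, and to one when it is above $2$.
\item[(b)] For every $k \geq 2$ and $\zeta > 0$, there is a bounded variable $a$ such that, with probability tending to one, all individual matrices and their aggregate have $CI < \zeta$, but $R > n^{1-\zeta}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{Lrow}, $CI$ tends to $\Ex a - 1$ for the individual matrices, and to $\Ex\tilde{a} - 1 \leq \Ex a - 1$ for the aggregate. This remains true given unanimity.

(a) If $\log a$ has variance $\sigma^2$, then $\Ex a = \exp(\sigma^2/2)$ and
\[
\rho^2 = \frac{\exp(\sigma^2/2) - 1}{\exp(\sigma^2) - 1} = \frac{1}{1 + \Ex a}.
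\]
So $\omega > 1$ if $\Ex a < 3$, and $\omega < 1$ if $\Ex a > 3$.

(b) Let $\log a_0$ be uniform on an interval $[-s,s]$ so short that $\Ex a_0 < 1 + \zeta$. Let $a = a_0H^B$, where $H$ is a large constant, and $B$ is independent of $a_0$, takes each of the values $\pm 1$ with probability $H^{-3/2}$, and is zero otherwise. As $H \to \infty$, the moment $\Ex a^q$ tends to $\Ex a_0^q$ for $0 < q < 3/2$, stays bounded for $q = 3/2$, and tends to infinity for $q = 2$. Hence $\Ex a \to \Ex a_0$ and $\Var a \to \infty$. Meanwhile, $\Var\tilde{a} = (\Ex a^{2/k})^k - (\Ex a^{1/k})^{2k}$ has a positive limit, and $\Cov(a_1,\tilde{a}) \leq \Ex a^{1+1/k}(\Ex a^{1/k})^{k-1}$ stays bounded. Thus $\omega \to 0$. Fix $H$ with $\Ex a < 1 + \zeta$ and $\omega^2 < \min\{\zeta,1\}$, and apply Theorem~\ref{T3}(b).
\end{proof}

The errors in part (b) are mostly small, but occasionally very large. They are not confined to Saaty's scale.

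\section{Conclusions}

The case for the geometric mean in group decision making does not rest on isolated counterexamples. On any fixed domain, an anonymous and decisive method that seldom overturns a unanimous choice must usually select the same winner as the row geometric mean or its reverse. The optimal exponent of this trade-off is $k+1$ for $k$ decision-makers. Its last unit comes from the matrices where three alternatives compete for the first place, and invariance to row multiplication removes it.

For the Eigenvector Method, the answer depends on the size of the problem. With a fixed number of alternatives and small errors, strong rank reversal is rare, and Corollary~\ref{Cratio} turns its connection to right-left asymmetry into a formula. With many equally good alternatives, unanimity is itself unlikely, having probability $n^{1-k}$. When it does occur, no positive inconsistency threshold protects it for every law of the errors.

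The constant in Theorem~\ref{T1} is obtained by compactness, and its dependence on $n$ and $k$ is not determined here. The critical case $\omega = 1$ of Theorem~\ref{T3} is also left for future work.

\end{document}
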